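# Polynomial Plans for Large Teams with One-Precondition, One-Effect Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier and Brafman's semantics for concurrent actions allows agents to execute, at the same moment, actions that destroy one another's preconditions. Their illustration of this uses actions with one precondition literal and one effect literal. We ask how large plans built from such actions must be. For a single agent, a polynomial bound is a long-standing open problem. We prove such a bound for teams of interchangeable agents without explicit concurrency constraints, provided the team can execute any cycle of mutually clobbering actions at once. With $m$ fluents, $m$ agents always can, and every solvable problem then has a plan of $O(m^{12})$ actions. Plan existence for teams of at least $m$ agents is NP-complete. Both conclusions also hold for a single agent when the disabling graph of the actions is acyclic. The bound fails if we admit a second precondition or concurrent action lists. The unrestricted single-agent case remains open.

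## 1. Introduction

Most treatments of parallel plans use concurrency only to save time. In PDDL2.1, for instance, an action may not be executed simultaneously with one that changes its precondition (Fox & Long, 2003). Boutilier and Brafman (2001) are more liberal: all preconditions of a joint action are evaluated before any of its effects take place. Near the end of their completeness proof, they observe that this makes new goals reachable. Let action $a$ require $P$ and achieve $Q$, and let $b$ require $\neg Q$ and achieve $\neg P$. Either action disables the other, yet together they transform $\{P,\neg Q\}$ into $\{\neg P,Q\}$. They call such joint actions *self-clobbering*.

Later work has shown how to compile concurrent planning into classical planning (Crosby, Jonsson, & Rovatsos, 2014; Furelos-Blanco & Jonsson, 2019). These compilations enlarge the actions, so they say little about the class to which $a$ and $b$ belong: actions with one precondition and one effect. We call such actions *simple*.

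Simple actions are a gap in the complexity theory of classical planning. Bylander (1994) showed that single-agent planning with them is NP-hard. A second precondition makes it PSPACE-complete (Jonsson, Jonsson, & Lööw, 2014). Whether simple actions always admit polynomial plans is unknown. Edelkamp, Fink, Gregor, Jonsson, and Nebel (2026) give evidence that they do, but their upper bound, under a mild assumption on the actions, is $3\cdot 2^{m-2}$ for $m\ge16$ fluents.

The example above therefore raises two questions:

1. If a team can execute self-clobbering joint actions, how large must its plans with simple actions be?
2. How hard is it to decide whether such a plan exists?

An answer for a single agent would not settle either question, since the team can reach states that one agent cannot.

In this paper we answer both questions for teams that are large enough, assuming that the agents are interchangeable and that all concurrent action lists are empty. Plans of size $O(m^{12})$ suffice, and plan existence is NP-complete. With $m$ agents, no restriction on the causal graph or the goal is needed. If actions never clobber one another cyclically, one agent is already enough, so we also obtain the conjectured classical bound for all such problems.

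Several ideas we use come from earlier work. Bylander (1994) observed that regression through one-precondition actions never increases the number of subgoals. Edelkamp et al. (2026) study the resulting paths in a graph on literals, and relate them to multiagent pathfinding. The decomposition of a simultaneous update into cycles appears in work on disabling graphs (Rintanen, Heljanko, & Niemelä, 2006) and Boolean networks (Noual, 2011).

The closest result is Nebel's (2024) polynomial bound for multiagent pathfinding on directed graphs, with or without synchronous rotations. We borrow his outline of undoing moves inside strongly connected components and cutting a plan where components change. Neither step carries over directly. In pathfinding, an agent obstructs the vertex it occupies. Here a subgoal obstructs its *negation*, which may lie in any component.

Section 2 states the results and represents plans as movements of tokens. Section 3 gives two procedures for moving tokens, and Section 4 gives an example. Section 5 treats graphs in which every arc lies on a cycle, and Section 6 treats the general case. Section 7 proves NP-completeness and shows the limits of the bound. We conclude in Section 8.

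## 2. Representing Concurrent Plans by Tokens

### 2.1 Simple Actions and Sufficient Teams

There are $m\ge1$ Boolean fluents. We write $\bar l$ for the complement of a literal $l$. For a set $X$ of literals, $\bar X$ is the set of their complements, $X^\pm=X\cup\bar X$, and $X-u+v$ abbreviates $(X\setminus\{u\})\cup\{v\}$. The set $X$ is *consistent* if $X\cap\bar X=\emptyset$. A *state* is a consistent set of $m$ literals.

A *simple action* $\langle p,q\rangle$ has the literal $p$ as its precondition and the literal $q$ as its effect. (An action with no precondition can be written $\langle\bar q,q\rangle$.) A *simple problem* consists of a set of simple actions, an initial state $I$, and a consistent goal set $\Gamma$.

We use Boutilier and Brafman's semantics with $n\ge1$ agents, each able to perform every action, and with empty concurrent action lists. A *joint action* is a set of at most $n$ actions whose effects form a consistent set $E$. It is executable in a state $s$ that contains all its preconditions, and it produces $(s\setminus\bar E)\cup E$. A *plan* is a sequence of joint actions leading from $I$ to a state containing $\Gamma$. Its *size* is the total number of individual actions.

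**Definition** A *clobbering cycle* is a cyclic sequence of actions whose effects concern distinct fluents, and in which the effect of each action is the complement of the precondition of the one before it. Let $\kappa$ be the greatest length of a clobbering cycle, or $1$ if there is none. A team of $n$ agents is *sufficient* if $n\ge\min(\kappa,|\Gamma|)$.

A team of $m$ agents is always sufficient. The *disabling graph* has an arc from an action to each other action whose precondition it negates. If this graph is acyclic, then $\kappa=1$ and a single agent is sufficient.

**Theorem 1** *If a simple problem with $m$ fluents is solvable by some team, then every sufficient team has a plan for it of size $O(m^{12})$.*

**Theorem 2** *Plan existence is NP-complete for (a) simple problems with $n\ge m$ agents, and (b) single-agent simple problems with an acyclic disabling graph.*

### 2.2 The Token Representation

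We reason backward from the goal. Let $G$ be the directed graph on the $2m$ literals that has an arc $q\to p$ for each action $\langle p,q\rangle$ with $p\ne q$.

**Definition** A *configuration* is a consistent set $T$ of literals, each of which we regard as holding a *token*. A *step* from $T$ is a map $g$ that sends each $t\in T$ to itself or to an out-neighbor, such that $g(T)$ is consistent. It leads to $g(T)$, and its *cost* is the number of tokens that move. If $g$ is not injective, the step contains a *merge*. A *run* is a sequence of steps, and its cost is the sum of their costs.

We write $T\leadsto U$ if some run from $T$ ends in a *subset* of $U$. A run from $T$ can be restricted to any subset of $T$ at no greater cost. Hence $\leadsto$ is transitive, and costs add.

Two kinds of step are *atomic*:

- A *slide* moves a single token to a literal whose complement is unoccupied.
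- A *rotation* moves tokens $t_1,\dots,t_r$, where $r\ge1$, by sending $t_i$ to $\bar t_{i+1}$, with indices modulo $r$.

**Lemma 1** *A step from $T$ to $S$ can be replaced by atomic steps, of no greater total cost, that end in a subset of $S$.*

*Proof.* If $t$ moves and $\overline{g(t)}\in T$, then the token $\overline{g(t)}$ also moves, since $S$ is consistent. So either some moving token can slide to its image, or the map $t\mapsto\overline{g(t)}$ has a cycle of moving tokens, which gives a rotation. Perform this atomic step.

Now apply $g$ to the tokens not yet moved, and the identity to the newly occupied literals. This is a step into $S$, and its cost is that of $g$ less the cost just paid. The claim follows by induction. ∎

**Lemma 2** *A plan of size $c$, for any team, yields $\Gamma\leadsto I$ at cost at most $c$. Conversely, if $\Gamma\leadsto I$ at cost $c$, then every sufficient team has a plan of size at most $c$.*

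*Proof.* Suppose a joint action leads from $s$ to $s'$, and $T\subseteq s'$. Leave each token of $T\cap s$ in place, and send every other token to the precondition of an action that achieved it. The image lies in $s$, so this is a step. Doing this from the end of the plan to its beginning gives the run.

Conversely, make the run atomic by Lemma 1. For a step $g$ from $T$, take the joint action $\{\langle g(t),t\rangle: g(t)\neq t\}$. It is executable in any state containing $g(T)$. Since $T$ is consistent, it produces a state containing $T$. It is either a single action or a clobbering cycle of at most $|\Gamma|$ actions, so a sufficient team can perform it. These joint actions, in reverse order, form the plan. ∎

## 3. Planning with Tokens

A *routing* $\nu$ assigns an out-neighbor to each of some set of literals. The *chain* of a token $t$ is the sequence $t_0=t$, $t_{i+1}=\overline{\nu(t_i)}$, continued as long as $t_{i+1}$ is a token not yet listed. Each token of the chain is obstructed by the next.

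**Lemma 3 (Pushing)** *If $\nu$ is defined throughout the chain of $t$, there is a run of cost at most $m$ that moves $t$ and uses only arcs $l\to\nu(l)$. The run is a single step or contains a merge.*

*Proof.* Let the chain be $t_0,\dots,t_r$, and let $y=\nu(t_r)$. Suppose first that $y\notin\{t_1,\dots,t_r\}$, and move the whole chain at once. It lands on $\bar t_1,\dots,\bar t_r,y$. These literals are mutually consistent. They are also consistent with the unmoved tokens, because $\bar y$ is unoccupied or belongs to the chain.

If $y\in\{t_1,\dots,t_r\}$, slide $t_r$ onto $y$, which is a merge. The first case then applies to the chain $t_0,\dots,t_{r-1}$. ∎

We call this run a *push* of $t$. Self-clobbering is essential here: a chain that closes on itself can rotate, whereas with slides alone it would be stuck.

**Definition** Let $U$ be a consistent set. A path, possibly of length zero, is *safe for $U$* if it ends in $U$ and none of its vertices after the first lies in $\bar U$.

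**Lemma 4 (Driving)** *Let $U$ be consistent. Let $Y$ be a subgraph that avoids $\bar U$ and in which every vertex has an outgoing arc. Suppose every token has a safe path or lies in $Y$, and let $d$ be the number of tokens outside $U$ that have safe paths. Then there is a run of cost at most $2m^2d\le 2m^3$ that*

- *brings every token with a safe path into $U$,*
- *never moves a token that is in $U$, and*
- *moves all remaining tokens only along arcs of $Y$.*

*Proof.* If $l\notin U$ has a safe path, let $\nu(l)$ be the second vertex of a shortest one. If $l$ lies in $Y$ and has no safe path, let $\nu(l)$ be any out-neighbor in $Y$. That out-neighbor has no safe path either, since it is not in $\bar U$.

Tokens that follow $\nu$ therefore remain in $U$ or in the domain of $\nu$. No value of $\nu$ lies in $\bar U$, so the chain of a token outside $U$ contains no token of $U$. Such a token can thus always be pushed. Each of the $d$ tokens reaches $U$ after fewer than $2m$ pushes. ∎

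We call this *driving to $U$*. Both lemmas hold with any subgraph of $G$ in place of $G$.

## 4. An Example

Take fluents $x_0,\dots,x_3$, and let each copy the next: the actions are $\langle x_{i+1},x_i\rangle$ and $\langle\bar x_{i+1},\bar x_i\rangle$, with indices modulo 4. Then $G$ consists of a positive and a negative 4-cycle, and $\kappa=4$.

In the configuration $T=\{x_0,\bar x_1,x_2,\bar x_3\}$, every token is obstructed. Pushing any one of them rotates all four and produces $\bar T$, and a second push restores $T$. Nothing else is reachable. The configuration $\{x_0,x_1,\bar x_2,\bar x_3\}$ also has two tokens on each cycle, but here $x_0$ can merge with $x_1$ at once. So the number of tokens in each component does not determine what is reachable. For this reason, the procedures of Section 5 promise only to reach their target *or* to produce a merge.

Now delete the arc $x_3\to x_0$. The tokens $x_0$ and $x_2$ of $T$ no longer lie on a cycle. While they stay where they are, they also cut the negative cycle, although that cycle is intact in $G$. In a larger graph this effect can cascade through many components, and the cascade can change whenever one of the tokens involved moves. Section 6 bounds the number of these changes.

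## 5. Reversing and Shortening Runs in Recurrent Graphs

A subgraph $H$ of $G$ is *recurrent* if it is a vertex-disjoint union of strongly connected graphs, its *components*, each with at least two vertices. Throughout this section $H$ is a fixed recurrent subgraph, and all tokens, paths and runs lie in $H$.

**Theorem 3** *There is a bound $B=O(m^7)$ such that, in any recurrent subgraph:*

*(a) if a run leads from $T$ to $S$, then $S\leadsto T$;*

*(b) if $T\leadsto U$, then $T\leadsto U$ at cost at most $B$.*

We say that $T$ can be *steered* to $S$ at cost $c$ if some run from $T$, of cost at most $c$, ends in $S$ or contains a merge. When steering, we may stop as soon as a merge occurs. The *profile* of a configuration gives the number of its tokens in each component. Runs without merges preserve the profile.

The proof has three parts:

1. All configurations with the same profile can be steered to a common one.
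2. Any step without a merge can be undone, in the sense of steering.
3. A merge never destroys the reachability of a target.

### 5.1 A Normal Form

**Lemma 5** *For each profile there is a configuration $K$ to which every configuration with that profile can be steered at cost $4m^3$.*

*Proof.* Fix a simple cycle in each component. Let $\nu$ follow these cycles, and lead every other vertex to its component's cycle by a shortest path. Push each token until it is on a cycle, at total cost at most $2m^3$.

We now *freeze* the tokens one at a time. A component is *active* if it holds an unfrozen token. A frozen token $f$ is *exposed* if $\bar f$ lies on the cycle of an active component and the predecessor of $\bar f$ on that cycle holds no frozen token. We maintain that at most one token is exposed.

If some $f$ is exposed, let $q$ be the predecessor of $\bar f$. Otherwise, let $q$ be the first literal, in a fixed order, that lies on the cycle of an active component and holds no frozen token. While $q$ is unoccupied, repeatedly push one chosen unfrozen token of its component.

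No frozen token is disturbed. Indeed, the first frozen token $f$ on a chain would follow an unfrozen token located at the predecessor of $\bar f$. Then $f$ would be exposed and $q$ would be occupied.

In the absence of merges each push is a single step, so $q$ is occupied after fewer than $2m$ pushes. Freeze the token on $q$. It is now the only token that can be exposed.

Freezing all tokens costs at most $2m^3$. Each choice of $q$ depends only on the profile and on the earlier choices. So all executions without a merge end in the same configuration. ∎

### 5.2 Cores

A token $t$ is *loose* in $T$ if it is the only literal of $T^\pm$ in its component. Remove the first loose token in a fixed order, and repeat with the remaining configuration until no token is loose. What remains is the *core* $C$ of $T$. The removed tokens are *outer*.

Each outer token is the only token of $T$ in its component. If we list the outer tokens as $z_1,\dots,z_s$ in reverse order of removal, then

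$$z_j\text{ is the only literal of }(C\cup\{z_1,\dots,z_j\})^\pm\text{ in its component.}\tag{1}$$

Suppose $T$ and $S$ have the same profile and $T^\pm=S^\pm$. If $t$ is loose in $T$, its component holds one token of $S$, and that token can only be $t$. By induction, *$T$ and $S$ have the same outer tokens.*

**Lemma 6 (Restoring)** *Suppose a configuration is the disjoint union of a set $C$ and tokens $z_1,\dots,z_s$ satisfying (1). It can be reached at cost $2m^3$ from any configuration consisting of $C$ and one token in the component of each $z_j$.*

*Proof.* For $j=1,\dots,s$, drive to $U=C\cup\{z_1,\dots,z_j\}$, taking for $Y$ the components of $z_{j+1},\dots,z_s$. By (1), $Y$ avoids $U^\pm$ and the component of $z_j$ avoids $\bar U$. So Lemma 4 applies with $d\le1$. ∎

Let $T^\circ$ be obtained from $T$ by complementing every literal of its core.

**Lemma 7 (Flipping)** *$T$ can be steered to $T^\circ$ at cost $4m^3$.*

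*Proof.* Let $C$ be the core, and let $Y$ consist of the components of the outer tokens, so that $Y$ avoids $C^\pm$. No $c\in C$ is loose in $C$. Hence $c$ has a path to another literal $e(c)\in C^\pm$ with no interior vertex in $C^\pm$.

If $e(c)\in C$ for some $c$, driving to $C-c$ produces a merge. Otherwise, all these paths are safe for $\bar C$, and we drive to $\bar C$. Unless a merge occurs, all of $\bar C$ is then occupied. Since $\bar C^\pm=C^\pm$, Lemma 6 restores the outer tokens. ∎

Whenever $T^\circ$ lies in $H$ and has the profile of $T$, the two have the same outer tokens. In that case the core of $T^\circ$ is $\bar C$, and $T^{\circ\circ}=T$.

### 5.3 Undoing a Step

**Lemma 8** *If a step of cost $c$ leads from $T$ to $S$ without a merge, then $S$ can be steered to $T$ at cost $10m^3c$.*

*Proof.* Let $g$ be the step. If $g(t)\in T$ for a moving token $t$, then the token on $g(t)$ also moves. So $g(t)\to g(g(t))$ is an arc between two tokens of $S$, and one slide produces a merge. Otherwise, the moving tokens have distinct, unoccupied destinations. The atomic steps of Lemma 1 then contain no merge and end exactly in $S$. It therefore suffices to undo one atomic step at cost $10m^3$.

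**Undoing a rotation.** Suppose the step replaces $X$ by $\bar X$. Then $T$ and $S$ have the same outer tokens, so $X$ lies in the core of $T$ and $\bar X$ in the core of $S$. Steer $S$ to $S^\circ$, which contains $X$. Apply the same rotation again, which gives $T^\circ$. Finally, steer to $T^{\circ\circ}=T$. The cost is at most $8m^3+m$.

**Undoing a slide.** Suppose $S=T-u+v$, and note that $u\notin S^\pm$. Let $D$ be the core of $S$. From now on, "outer" refers to $S$.

Call a component *main* if it meets $D+v$, and call the tokens in these components main. In $S$ the main tokens occupy $D+v$. In $T$ they occupy $M=(D+v)-v+u$. A simple path is *clean* if it ends in $M$ and has no interior vertex in $D^\pm\cup\{u\}$.

*Stage 1: we reach $S$ or $S^\circ$ with a clean path for every main token, or we produce a merge.*

Suppose $v$ has a path to $u$ with no interior vertex in $D^\pm$. This is always so if $v$ is outer. Then we stay at $S$, and give the other main tokens paths of length zero.

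Otherwise $v\in D$. The drives in this stage take $Y$ to be the components of the outer tokens. Take a shortest path from $D^\pm$ to $u$. It starts at some $w\ne v$, and the arc $u\to v$ extends it to a path from $w$ to $v$ with no interior vertex in $D^\pm$. If $w\in D$, driving to $D-w$ produces a merge.

So let $w\in\bar D$, and steer to $S^\circ$, whose core is $\bar D$. As in Lemma 7, each token $x\in\bar D-w$ has a path to another literal $e(x)\in D^\pm$ with no interior vertex in $D^\pm$. There are three possibilities.

- Some $e(x)$ lies in $\bar D$. Driving to $\bar D-x$ produces a merge.
- All $e(x)$ lie in $D$, and one of them is $v$. The set $U$ of all $e(x)$ has fewer than $|D|$ elements, and every token of $\bar D$, including $w$, has a path safe for $U$. Driving to $U$ produces a merge.
- All $e(x)$ lie in $D-v$. Cut these paths short at $u$ if they pass through it. Together with the path from $w$ to $u$, they are the required clean paths.

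*Stage 2: we reach $T$, or we produce a merge.*

The outer tokens other than $v$ are now at their positions in $T$. Put $y_0=u$. As long as $\bar y_i$ lies in the component of an outer token other than $v$, let $y_{i+1}$ be that token. By (1), the complement of an outer token $z_j$ can lie in the component of $z_i$ only if $i<j$. So the sequence has no repetitions, and it stops at some $y_r$, where $r\ge 0$.

Let $\Lambda=(D\cup\{y_0,\dots,y_r\})^\pm$. Let $Y$ now consist of the components of the outer tokens other than $v,y_1,\dots,y_r$. By construction:

(i) $Y$ avoids $\Lambda$.

(ii) For $1\le i\le r$, the component of $y_i$ meets $\Lambda$ exactly in $\{y_i,\bar y_{i-1}\}$.

(iii) The only literal of $\Lambda$ that can be interior to the clean path of a main token is $\bar y_r$.

Let $P$ be the set of main tokens whose clean paths pass through $\bar y_r$, and let $Q$ be the set of other main tokens.

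If $P\neq\emptyset$, we first drive to
$$U'=Q\cup\{\bar y_0,\dots,\bar y_r\}.$$
Here $Q\subseteq D$ or $Q\subseteq\bar D$, since $P=\{v\}$ if Stage 1 ended at $S$. So $U'$ is a consistent subset of $\Lambda$. By (iii), the paths of the tokens in $P$, taken as far as $\bar y_r$, are safe for $U'$. By (ii), so is any simple path from $y_i$ to $\bar y_{i-1}$. With (i), Lemma 4 applies. Unless a merge occurs, counting tokens shows that $|P|=1$ and that all of $U'$ is occupied.

Next, whether or not $P$ is empty, we drive to
$$U=M\cup\{y_1,\dots,y_r\},$$
which is a subset of both $T$ and $\Lambda$. The clean paths of the tokens in $Q$ are safe for $U$ by (iii). If $P$ is empty, the tokens $y_1,\dots,y_r$ are already in $U$. If it is not, the token on $\bar y_r$ can use the rest of the clean path through $\bar y_r$, and the token on $\bar y_{i-1}$ can use a simple path to $y_i$. These paths are safe by (iii) and (ii). Unless a merge occurs, all of $U$ is then occupied.

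The remaining outer tokens have stayed in their components. By (i), their positions in $T$ satisfy (1) with $U$ in place of $C$, so Lemma 6 takes us to $T$. We have used at most one flip, two drives and one restoration, at total cost at most $10m^3$. ∎

### 5.4 Proof of Theorem 3

(a) We use induction on $|T|$. If the run contains a merge, drop one of two tokens that merge. This gives a run from a proper subset of $T$ to the same configuration $S$, and the induction hypothesis applies.

If the run has no merge, undo its steps in reverse order by Lemma 8. Either we arrive at $T$, or a merge occurs and leaves us at some $S'$. In the latter case $S'$ is the end of a run from $T$ that contains a merge. By the first case, $S\leadsto S'\leadsto T$.

(b) Let $T=T_0,T_1,\dots,T_r\subseteq U$ be a run. We claim that $T$ can be steered to $T_r$ at cost $O(m^6)$. This suffices. If a merge leaves us at a smaller configuration $S$, then $S\leadsto T\leadsto U$ by (a), and we start again from $S$. There are at most $m$ such rounds.

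Let $K$ be the normal form for the profile of $T$. Call $T_i$ *good* if it has this profile and has a run to $K$ of cost at most $4m^3$ without merges. If $T_0$ is not good, Lemma 5 produces a merge.

Otherwise, let $j$ be the largest index with $T_j$ good. Go from $T_0$ to $K$, and use Lemma 8 to undo the run from $T_j$ to $K$. This steers $T_0$ to $T_j$ at cost $4m^3+40m^6$. If $j=r$, the claim holds. If $j<r$, take the step to $T_{j+1}$. Either that step contains a merge, or $T_{j+1}$ has the same profile and is not good, in which case Lemma 5 produces a merge. ∎

## 6. Bounding the Size of Plans

We now return to the whole graph $G$. We identify the tokens to which Theorem 3 does not apply, and show that a cheapest run seldom visits their positions.

### 6.1 Pinned Tokens

**Definition** Given a configuration $T$, start with $Z=\emptyset$, and repeatedly add to $Z$ a token of $T$ that lies on no cycle of $G-\bar Z$. The final set $Z(T)$ is the set of *pinned* tokens.

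Adding tokens only destroys cycles, so $Z(T)$ does not depend on the order of addition. For $Z=Z(T)$, let $H_Z$ be the union of the strongly connected components of $G-\bar Z$ that have at least two vertices. This subgraph is recurrent, contains $T\setminus Z$, and avoids $Z^\pm$. In particular, a run in $H_Z$ can be carried out while tokens stand still on $Z$.

Call $T$ *reducible* if a run of cost at most $B+4m^3$ leads from $T$ to a proper subset of $T$. A *link* is a walk in $G$ with at least one arc, with both ends in $Z^\pm$, and with no interior vertex in $Z^\pm$. Let $Z_1$ be the set of $z\in Z$ such that some link leads from $\bar z$ to $Z$, and let $Z_0=Z\setminus Z_1$.

**Lemma 9** *Let $T$ be irreducible, and let $Z=Z(T)$.*

*(a) No link leads from $Z$ to $Z$.*

*(b) Form the graph on $Z_1$ that has an arc $z\to z'$ whenever a link leads from $z$ to $\bar z'$. This graph has no cycles or loops.*

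*Proof.* We begin with an observation. Suppose that one or two drives with $Y=H_Z$ leave every token either in a fixed proper subset $U$ of $Z$, or in $H_Z$ having used only arcs of $H_Z$. The tokens of the second kind have performed a run in $H_Z$. By Theorem 3, they can return to a subset of their original positions at cost at most $B$. Hence $T$ is reducible.

(a) A link from $z\in Z$ to itself would put $z$ on a cycle of $G-\bar Z$, which is impossible. A link from $z$ to another element of $Z$ gives a path safe for $Z-z$. Driving to $Z-z$ would then show that $T$ is reducible.

(b) Suppose $X$ is the vertex set of a simple cycle or a loop, and let $\sigma(x)$ be the successor of $x$ on it. The links from $x$ to $\overline{\sigma(x)}$ allow us to drive to
$$U_1=(Z\setminus X)\cup\bar X.$$
For each $x\in X$, choose a link from $\bar x$ to some $e(x)\in Z$. Every literal of $U_1$ then has a path safe for
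$$U_2=(Z\setminus X)\cup e(X),$$
so we can next drive to $U_2$. Since $T$ is irreducible, the observation gives $U_2=Z$. Thus $e$ is a permutation of $X$, and so is $e\circ\sigma$.

By following the chosen links, we find that each $x\in X$ lies on a closed walk that meets $\bar Z$ only in $\bar X$. Consider the first element of $X$ to be pinned. When it was added, no literal of $\bar X$ had been deleted, so it still lay on a cycle. This is a contradiction. ∎

### 6.2 Counting Visits

Consider a cheapest run from a configuration $T_0$ to a subset of $I$. By Lemma 1 we may take its steps to be atomic. Let $T_0,\dots,T_r$ be an initial segment without merges. In this segment the tokens trace at most $m$ walks in $G$.

Let $f(l)$ be the total number of visits of these walks to $l$. A starting position counts as a visit, and waiting does not count as a new one. For a set $X$, let $f(X)=\sum_{l\in X}f(l)$.

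**Lemma 10** *If $z$ is pinned in some irreducible configuration, then $f(z)\le4m$.*

*Proof.* We first show that, for every literal $l$,
$$f(l)\le f(\bar l)+1.\tag{2}$$
In an atomic step without a merge, tokens enter only unoccupied literals. So the visits to $l$ are the maximal intervals during which $l$ is occupied. Suppose $\bar l$ is never occupied between two consecutive visits. Let the first visitor wait on $l$ until the second visit begins, and let all other tokens move as before. This costs less, and it reaches a subset of the configuration originally reached at that time. Restricting the rest of the run to that subset gives a cheaper run, a contradiction. This proves (2).

Now let $Z$ be the pinned set of an irreducible configuration. For each walk, list its visits to $Z^\pm$ in order. Consecutive entries are joined by links, so by Lemma 9(a) no two consecutive entries lie in $Z$.

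Every entry in $Z$ that is not first in its list is therefore immediately preceded by an entry in $\bar Z_1$. Hence $f(\bar Z_1)\ge f(Z)-m$. By (2) we also have $f(\bar Z)\le f(Z)+m$. Subtracting gives
$$f(\bar Z_0)\le 2m.$$
By (2) again, $f(z)\le2m+1\le4m$ for each $z\in Z_0$.

For $z\in Z_1$, let $A$ be the set of vertices reachable from $z$ by a nonempty walk in the graph of Lemma 9(b). Then $z\notin A$, and every link that starts in $A+z$ ends in $\bar A\cup\bar Z_0$. Every entry in $A+z$ that is not last in its list is thus immediately followed by an entry in $\bar A\cup\bar Z_0$. Consequently,
$$f(z)+f(A)\;\le\; m+f(\bar A)+f(\bar Z_0)\;\le\; m+\bigl(f(A)+m\bigr)+2m.$$
Cancelling $f(A)$ gives $f(z)\le 4m$. ∎

### 6.3 Proof of Theorem 1

Among configurations $T$ with at most $k$ tokens and $T\leadsto I$, let $c_k$ be the greatest cost of a cheapest run from $T$ to a subset of $I$. Clearly $c_0=0$. We show that
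$$c_k\le c_{k-1}+O(m^{11}).$$
This gives $c_m=O(m^{12})$, and the theorem then follows from Lemma 2.

Take a cheapest run, with atomic steps, from a configuration $T_0$ of $k$ tokens. If $T_0$ is reducible, the cost is at most $B+4m^3+c_{k-1}$. Otherwise, let $T_0,\dots,T_r$ be the longest initial segment that has no merge and contains only irreducible configurations. If the run continues past $T_r$, then $T_{r+1}$ is smaller or reducible. The part after $T_r$ thus costs at most $m+B+4m^3+c_{k-1}$. It remains to bound the cost of the segment.

Call a literal $l$ *rare* if $f(l)\le4m$. Rare literals receive at most $8m^2$ visits in all, so at most $16m^2$ steps move a token to or from a rare literal. These steps divide the segment into $O(m^2)$ *stretches*. Within a stretch, the tokens on rare literals do not move.

By Lemma 10, every pinned token is on a rare literal. So $Z(T_i)$ is determined by the rare literals of $T_i$, and it is a fixed set $Z$ throughout a stretch. During that stretch, the tokens of $Z$ stand still and all other tokens lie in $H_Z$.

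A move within the stretch that does not use an arc of $H_Z$ takes a token to a different strongly connected component of $G-\bar Z$. The token cannot return during the stretch. Since $H_Z$ has at most $m$ components, each stretch contains at most $m^2$ such moves.

The segment therefore consists of $O(m^4)$ exceptional steps, each of cost at most $m$, and $O(m^4)$ pieces between them. Each piece is a run in some $H_Z$, with the tokens of $Z$ standing still. A piece costs at most $B$. Otherwise, Theorem 3(b) would supply a cheaper run to a subset of its final configuration, and hence a cheaper run overall. The segment thus costs $O(m^4B)=O(m^{11})$. ∎

## 7. Complexity and the Limits of the Bound

Bylander's hardness result holds for simple actions with positive effects, but it does not transfer to large teams. With $n\ge m$ that class is tractable: discard the actions whose effects contradict the goal, and repeatedly achieve every enabled effect at once. Nothing is lost, because positive preconditions persist and a negative precondition that ever holds already holds initially. We therefore need a different reduction. Ours is modeled on the problem of finding a path that avoids forbidden pairs (Gabow, Maheshwari, & Osterweil, 1976).

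*Proof of Theorem 2.* In both cases the team is sufficient, so Theorem 1 gives membership in NP.

For hardness, take a CNF formula. For each pair $\pi$ of complementary literal occurrences, introduce fluents $s_\pi,a_\pi,b_\pi$. Assign $a_\pi$ to one occurrence of the pair and $b_\pi$ to the other.

Build an acyclic graph on positive literals as follows. It starts at a new fluent $w$, passes through all the $s_\pi$ in sequence, and then passes through the clauses in sequence. A clause consists of parallel branches between new junction fluents. There is one branch for each occurrence in the clause, and it passes through all fluents assigned to that occurrence. Call the last junction $w'$. Finally, add the arcs $\bar s_\pi\to\bar a_\pi$ and $\bar s_\pi\to\bar b_\pi$.

Take this graph as $G$, with one action for each arc. Let $\Gamma$ consist of $w$ and all the $\bar s_\pi$, and let $w'$ be the only fluent true in $I$.

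In a run from $\Gamma$ to a subset of $I$, the token on $w$ must travel to $w'$. By the time it is on $s_\pi$, the token from $\bar s_\pi$ must have moved to $\bar a_\pi$ or $\bar b_\pi$, where it stays forever. So the traveling token cannot use both $a_\pi$ and $b_\pi$. It therefore selects one occurrence from each clause, no two of them complementary, and the formula is satisfiable.

Conversely, a satisfying assignment gives a route that omits $a_\pi$ or $b_\pi$ for each $\pi$. Slide each token $\bar s_\pi$ to the complement of an omitted vertex, and then follow the route.

Each action has a precondition and an effect of the same sign, so a cycle of the disabling graph would have to contain a negative action. Such an action has an effect $\bar s_\pi$. It disables only the action with precondition $s_\pi$, whose effect is $w$ or some $s_{\pi'}$, and that action disables nothing. So the disabling graph is acyclic, and every team is sufficient. By Lemma 2, the reduction is correct for every $n\ge1$. ∎

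Two of the restrictions in Theorem 1 cannot be dropped, however large the team.

**Proposition 4** *For every $k$, there is a solvable problem with $2k+1$ fluents, and with at most two preconditions and one effect per action, whose plans have size at least $2^k$ for every team. For teams of at least two agents, the same holds with simple actions that each name one other action in a concurrent action list.*

*Proof.* We use the standard ripple counter. The fluents $x_0,\dots,x_k,d_1,\dots,d_k$ are initially false, and the goal is $x_k$. The fluent $x_0$ can be changed freely. When $x_{i-1}$ is true, $d_i$ can be set to the opposite of $x_i$. When $x_{i-1}$ is false, $x_i$ can be set equal to $d_i$. These are actions with at most two preconditions, and by induction on $i$ one agent can change any $x_i$ at will.

Initially $x_i=d_i$. This also holds just after each change of $x_i$, since the two cannot change in the same joint action. Before $x_i$ next changes, $d_i$ must change. So $x_{i-1}$ must go from false to true and back again. Hence $x_{i-1}$ changes at least twice as often as $x_i$, and $x_0$ changes at least $2^k$ times.

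For the second claim, split each two-precondition action into two simple actions with the same effect, each requiring the other to be executed concurrently. ∎

## 8. Concluding Remarks

Self-clobbering joint actions entered Boutilier and Brafman's analysis as a complication in a completeness proof. For simple actions, they are also what makes our polynomial bound possible. They allow an obstructed chain of subgoals to advance. This makes motion in recurrent graphs reversible up to merging, and a counting argument reduces the general case to the recurrent one.

The plans we construct use only single actions and clobbering cycles. Theorem 1 therefore also holds for agents with different capabilities, or under nonconcurrency constraints, as long as all of those joint actions remain executable. One example is a system with a separate actuator for each fluent.

We have not tried to optimize the exponent, and we expect it to be far from the truth. The single-agent families reported by Edelkamp et al. (2026) grow only quadratically.

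Our results do not cover teams with $n<\min(\kappa,|\Gamma|)$, and so do not settle the general single-agent problem. For such teams a push may call for a rotation that cannot be executed. Theorem 1 does constrain any family of single-agent problems with superpolynomial shortest plans: all its sufficiently large members must contain clobbering cycles of length at least two, and they must acquire polynomial plans as soon as those cycles can be executed concurrently.

## References

Boutilier, C., & Brafman, R. I. (2001). Partial-order planning with concurrent interacting actions. *Journal of Artificial Intelligence Research, 14*, 105–136. arXiv:1106.0249.

Bylander, T. (1994). The computational complexity of propositional STRIPS planning. *Artificial Intelligence, 69*, 165–204.

Crosby, M., Jonsson, A., & Rovatsos, M. (2014). A single-agent approach to multiagent planning. In *Proceedings of the Twenty-First European Conference on Artificial Intelligence*.

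Edelkamp, S., Fink, J., Gregor, P., Jonsson, A., & Nebel, B. (2026). Intermediate results on the complexity of STRIPS$^1_1$. arXiv:2602.08708.

Fox, M., & Long, D. (2003). PDDL2.1: An extension to PDDL for expressing temporal planning domains. *Journal of Artificial Intelligence Research, 20*, 61–124.

Furelos-Blanco, D., & Jonsson, A. (2019). Solving multiagent planning problems with concurrent conditional effects. In *Proceedings of the Thirty-Third AAAI Conference on Artificial Intelligence*. arXiv:1906.08157.

Gabow, H. N., Maheshwari, S. N., & Osterweil, L. J. (1976). On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering, 2*(3), 227–231.

Jonsson, A., Jonsson, P., & Lööw, T. (2014). Limitations of acyclic causal graphs for planning. *Artificial Intelligence, 210*, 36–55.

Nebel, B. (2024). The computational complexity of multi-agent pathfinding on directed graphs. *Artificial Intelligence, 328*, 104063. See also arXiv:2210.04590.

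Noual, M. (2011). Synchronism vs asynchronism in Boolean networks. arXiv:1104.4039.

Rintanen, J., Heljanko, K., & Niemelä, I. (2006). Planning as satisfiability: Parallel plans and algorithms for plan search. *Artificial Intelligence, 170*, 1031–1080.
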